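# A Short Proof of Local Convergence for Stochastic Source Seeking with Forward and Angular Velocity Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Lin, Song, You and Krstic on stochastic source seeking by a unicycle in a quadratic field with elliptical level sets. Under explicit conditions on the parameters, the theorem asserts local exponential convergence to a small neighborhood of a point near the source, almost surely and in probability, as the time constant of the perturbation tends to zero. We work in Cartesian coordinates and linearize before averaging. One equilibrium then represents all cases, and its Jacobian is the mean of a rank-one matrix, from which the stability conditions can be read off. The stochastic step is proved directly from two second-moment bounds, without any averaging theorem. The proof covers the whole parameter range of the original theorem, as well as the bias velocity excluded there. The companion theorem for circular level sets is also recovered.

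## 1 Introduction

In *source seeking*, a vehicle must find the maximum of an unknown field from readings taken along its own path. We consider one nonholonomic vehicle that moves in a plane and cannot measure its position.

*Extremum seeking* (ES) is a standard tool for this task. Zhang et al. [1] used it to tune the forward velocity, Cochran and Krstic [2] the angular velocity, and Ghods and Krstic [3] both. Liu and Krstic developed an averaging theory for ES with random perturbations [4] and applied it to a vehicle of constant speed [5]. More recent designs use torque inputs [6] or periodic excitation of both velocities [7].

Lin, Song, You and Krstic [8] regulated both velocities with a random perturbation. Their main result [8, Theorem 2] establishes local exponential convergence for quadratic fields with elliptical level sets. Their proof, the only one we know, expands the average system in polar coordinates using seven auxiliary trigonometric expressions. It then lists eight equilibria, tabulates the entries of their Jacobians, and states that the resulting Routh–Hurwitz inequalities hold. The conclusion is drawn from [4, Theorem 2].

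In this work we shorten the argument by three observations.

1. In Cartesian coordinates, the eight equilibria are rotations of a single one, and only a two-dimensional slice of the average system is needed to find it.
2. The mean velocity vanishes at an equilibrium, so the Jacobian is the mean of a rank-one matrix. Parity splits it into two $2\times2$ blocks, each a matrix of moments times a triangular matrix. The hypotheses of the theorem say exactly that their traces and determinants are positive.
3. The probabilistic conclusions need only convergence to the average system on bounded time intervals. This follows from Gronwall's inequality and two second-moment bounds.

Since Cartesian coordinates are regular at the source, the condition $V_c\neq V_{io}$ of [8] is no longer needed.

Several ingredients are not new. The controller, the shifted heading, the equilibria and the thresholds are those of [8], and the block pattern is visible in the Jacobians computed there. Combining Gronwall's inequality with a covariance bound is classical in averaging [9, 10]. Kifer [11, Remark 2.3.6] used derivatives in the small parameter to obtain almost sure convergence, and we implement this idea with the usual one-dimensional Sobolev argument. The rotating frame used for circular level sets appears, for other controllers, in [6, 7].

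Section 2 recalls the model and the controller. Section 3 justifies the average system, proves the main theorem, and then treats circular level sets. The controller is unchanged, so we refer to [8] for simulations.

## 2 Problem Description and Control Scheme

This section recalls the setting of [8].

### 2.1 Problem Description

The vehicle has center $r_c\in\mathbb C$, heading $\theta$, forward velocity $v$ and angular velocity $\psi$. Its sensor is at $r_s$, a distance $R>0$ ahead of the center:

$$\dot r_c=v\,\mathrm e^{j\theta},\qquad \dot\theta=\psi,\qquad r_s=r_c+R\,\mathrm e^{j\theta}. \tag{1}$$

With $r_s=x_s+jy_s$ and the source at $r^*=x^*+jy^*$, the sensor reads

$$J=f^*-q_x(x_s-x^*)^2-q_y(y_s-y^*)^2, \tag{2}$$

where $q_x=q_r+2q_p$, $q_y=q_r-2q_p$ and $q_r>2|q_p|$.

### 2.2 Control Scheme

In state-space form, the controller is

$$v=V_c+b\xi,\qquad \psi=a\dot\eta+c\xi\sin\eta,\qquad \xi=J-f^*-e_\xi,\qquad \dot e_\xi=h\xi, \tag{3}$$

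$$\mathrm d\eta=-\frac{\eta}{\varepsilon}\,\mathrm dt+\frac{g}{\sqrt\varepsilon}\,\mathrm dW. \tag{4}$$

Here $\xi$ is the output of a washout filter with state $f^*+e_\xi$, and $W$ is a standard Brownian motion. The parameters $a,b,c,g,h$ are positive, $V_c$ is real, and $\varepsilon\in(0,\varepsilon_0)$. Initial values are deterministic and do not depend on $\varepsilon$.

The solution of (4) is the Ornstein–Uhlenbeck process

$$\eta_\varepsilon(t)=\mathrm e^{-t/\varepsilon}\eta(0)+\frac g{\sqrt\varepsilon}\int_0^t\mathrm e^{-(t-s)/\varepsilon}\,\mathrm dW(s). \tag{5}$$

Integration by parts defines (5) pathwise for all $\varepsilon$ at once, and shows that it can be differentiated in $\varepsilon$ under the integral sign. The invariant law of (4) is $\mu=\mathcal N(0,g^2/2)$. We write $\langle\varphi\rangle=\int\varphi(\eta)\,\mu(\mathrm d\eta)$.

## 3 Stability Analysis

Section 3.1 reduces the problem to an average system and locates the relevant equilibria. Section 3.2 proves the main theorem, and Section 3.3 deals with the case $q_p=0$.

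### 3.1 Average System for Elliptical Level Sets

Put $x+jy=r_c-r^*$ and $\hat\theta=\theta-a\eta$, and order the state as $X=[x,e_\xi,y,\hat\theta]^T$. The closed loop becomes $\dot X=F(X,\eta_\varepsilon(t))$, where

$$F=\big[\,v\cos\theta,\;\; h\xi,\;\; v\sin\theta,\;\; c\xi\sin\eta\,\big]^T, \tag{6}$$

$$\xi=-e_\xi-q_x(x+R\cos\theta)^2-q_y(y+R\sin\theta)^2, \tag{7}$$

with $v=V_c+b\xi$ and $\theta=\hat\theta+a\eta$. The average system is

$$\dot{\bar X}=\bar F(\bar X),\qquad \bar F(X)=\langle F(X,\cdot)\rangle,\qquad \bar X(0)=X(0). \tag{8}$$

Let $D_\varepsilon(N)=\sup_{0\le t\le N}|X(t)-\bar X(t)|$. If $X$ escapes in finite time, distances to $X(t)$ count as infinite from then on. The following lemma applies in particular to (6).

**Lemma 1.** *Let $F(X,\eta)$ be any $C^1$ vector field that, together with its first derivatives, is bounded uniformly in $\eta$ on bounded sets of $X$. If the solution of (8) is bounded on $[0,\infty)$, then almost surely $\lim_{\varepsilon\to0}D_\varepsilon(N)=0$ for every $N$.*

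**Proof.** Define

$$\varphi(s,\eta)=F(\bar X(s),\eta)-\bar F(\bar X(s)),\qquad G_\varepsilon(t)=\int_0^t\varphi(s,\eta_\varepsilon(s))\,\mathrm ds .$$

The function $\varphi$ and its first derivatives are bounded, and $\langle\varphi(s,\cdot)\rangle=0$. Until $|X-\bar X|$ first reaches $1$, we have

$$|X(t)-\bar X(t)|\le|G_\varepsilon(t)|+L\int_0^t|X(s)-\bar X(s)|\,\mathrm ds$$

with a fixed Lipschitz constant $L$. By Gronwall's inequality, $D_\varepsilon(N)\le \mathrm e^{LN}\sup_{t\le N}|G_\varepsilon(t)|$ whenever the right side is less than $1$. The functions $G_\varepsilon$ have a common Lipschitz constant in $t$. It therefore suffices to show that $G_\varepsilon(t)\to0$ almost surely for each rational $t$.

Fix $t$, and let $K$ denote constants independent of $\varepsilon$. We claim that

$$E|G_\varepsilon(t)|^2\le K\varepsilon,\qquad E|\varepsilon\,\partial_\varepsilon G_\varepsilon(t)|^2\le K. \tag{9}$$

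For the first bound, let $s\le\tau$ and $\kappa=\mathrm e^{-(\tau-s)/\varepsilon}$. By (5), $\eta_\varepsilon(\tau)=\kappa\eta_\varepsilon(s)+Z$, where $Z\sim\mathcal N(0,(1-\kappa^2)g^2/2)$ is independent of $\eta_\varepsilon(s)$. Take $Y\sim\mu$ independent of both. Then $\kappa Y+Z\sim\mu$, so $\varphi(\tau,\kappa Y+Z)$ has mean zero and is independent of $\eta_\varepsilon(s)$. Subtracting it from $\varphi(\tau,\eta_\varepsilon(\tau))$ gives

$$\big|E\big[\varphi(s,\eta_\varepsilon(s))^T\varphi(\tau,\eta_\varepsilon(\tau))\big]\big|\le K\kappa\,E|\eta_\varepsilon(s)-Y|\le K\mathrm e^{-(\tau-s)/\varepsilon}.$$

Integration over $s$ and $\tau$ proves the first bound. The second holds because $\partial_\eta\varphi$ is bounded and, by (5) and the Itô isometry,

$$E|\varepsilon\,\partial_\varepsilon\eta_\varepsilon(s)|^2\le\eta(0)^2+g^2\int_0^\infty\big(\tau-\tfrac12\big)^2\mathrm e^{-2\tau}\,\mathrm d\tau .$$

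Now (9) and the Cauchy–Schwarz inequality yield

$$E\int_0^{\varepsilon_0}\big|\partial_\varepsilon|G_\varepsilon(t)|^2\big|\,\mathrm d\varepsilon\le 2K\int_0^{\varepsilon_0}\varepsilon^{-1/2}\,\mathrm d\varepsilon<\infty .$$

Hence $|G_\varepsilon(t)|^2$ almost surely has a limit as $\varepsilon\to0$. By Fatou's lemma and the first bound in (9), the limit is zero. ∎

*Remark.* In [8] the perturbation is rewritten as $\chi(t/\varepsilon)$, where $\chi$ solves (4) with $\varepsilon=1$ and a rescaled Brownian motion. The almost sure limit can thus be read with $\chi$ held fixed instead of $W$. The proof covers this reading too. The first bound in (9) depends only on the law of $\eta_\varepsilon$. For the second, substituting $s=\varepsilon\tau$ in $G_\varepsilon$ and differentiating gives the bounded expression

$$\varepsilon\,\partial_\varepsilon G_\varepsilon(t)=G_\varepsilon(t)-t\,\varphi(t,\chi(t/\varepsilon))+\int_0^t s\,(\partial_s\varphi)(s,\chi(s/\varepsilon))\,\mathrm ds .$$

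We next locate the equilibria. The only moments needed are

$$m_i=\langle\cos ia\eta\rangle=\mathrm e^{-i^2a^2g^2/4},\qquad n_i=\langle\sin ia\eta\,\sin\eta\rangle=\mathrm e^{-g^2/4}\,m_i\sinh\frac{iag^2}{2}, \tag{10}$$

for $i=1,2,3$. They are positive, and are called $I_1(ia,g)$ and $I_2(ia,g)$ in [8]. Write $C=\cos a\eta$ and $S=\sin a\eta$, and define

$$\begin{aligned}
\gamma_1&=2\langle C(C-m_1)\rangle=1+m_2-2m_1^2,\\
\gamma_2&=2\langle C(\cos2a\eta-m_2)\rangle=m_1+m_3-2m_1m_2,\\
\gamma_3&=(1-m_2)n_2-(m_1-m_3)n_1 .
\end{aligned}$$

Since $\gamma_1$ is twice the variance of $C$, it is positive.

On the plane $y=\hat\theta=0$, formula (7) reads

$$\xi=-(e_\xi+q_rR^2)-q_xx^2-2q_xRx\,C-2q_pR^2\cos2a\eta .$$

This is even in $\eta$, so $\bar F_3=\bar F_4=0$. Choose $e_\xi$ so that $\langle\xi\rangle=0$, that is, $\bar F_2=0$. Then $\xi=-2q_xRx(C-m_1)-2q_pR^2(\cos2a\eta-m_2)$, and

$$\bar F_1=m_1V_c-bq_xR\gamma_1x-bq_pR^2\gamma_2 .$$

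We obtain an equilibrium at $x=-\rho(q_p)$, $e_\xi=e(q_p)-q_rR^2$, where

$$\begin{aligned}
\rho(\sigma)&=\frac{b\sigma R^2\gamma_2-m_1V_c}{bR(q_r+2\sigma)\gamma_1},\\
e(\sigma)&=(q_r+2\sigma)\,\rho(\sigma)\big(2Rm_1-\rho(\sigma)\big)-2\sigma R^2m_2 .
\end{aligned} \tag{11}$$

Rotating the position and the heading by $\pi/2$ changes (6)–(7) only by exchanging $q_x$ and $q_y$, which replaces $q_p$ by $-q_p$. With $\sigma_k=(-1)^kq_p$, we therefore have the equilibria

$$X_k:\quad x+jy=-j^k\rho(\sigma_k),\quad \hat\theta=\frac{k\pi}2,\quad e_\xi=e(\sigma_k)-q_rR^2,\qquad k=0,1,2,3. \tag{12}$$

Headings are understood modulo $2\pi$.

### 3.2 Stability for Elliptical Level Sets

The thresholds of [8] are

$$\begin{aligned}
V_c^l(\sigma)&=\frac{2b\sigma R^2\gamma_2m_1-R\gamma_1\big(h+bR(q_r+2\sigma)(1+m_2)\big)}{2m_1^2},\\
V_c^u(\sigma)&=\frac{b^2R(q_r-2\sigma)\gamma_1(1-m_2)+2bc\sigma R^2(\gamma_2n_1-2\gamma_1n_2)}{2cm_1n_1}.
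\end{aligned}$$

**Theorem 2.** *For the system (1)–(4), let $k\in\{0,1,2,3\}$ and suppose that*

$$\sigma_k\gamma_3<0,\qquad V_c^l(\sigma_k)<V_c<V_c^u(\sigma_k). \tag{13}$$

*Then there are $r_0,c_0,\gamma_0>0$, depending only on $a,g,b,c,h,V_c,R,q_r,q_p$, with the following property. Let $|X(0)-X_k|<r_0$ and $C_0=c_0|X(0)-X_k|$. There is a function $T:(0,\varepsilon_0)\to\mathbb N$ with $\lim_{\varepsilon\to0}T(\varepsilon)=\infty$ such that, for every $\delta>0$,*

$$\lim_{\varepsilon\to0}\,\inf\big\{t\ge0:\ |X(t)-X_k|>C_0\mathrm e^{-\gamma_0t}+\delta\big\}=\infty\quad\text{a.s.}, \tag{14}$$

$$\lim_{\varepsilon\to0}P\big\{|X(t)-X_k|\le C_0\mathrm e^{-\gamma_0t}+\delta\ \text{ for all }t\in[0,T(\varepsilon)]\big\}=1. \tag{15}$$

*Both statements remain true with $\big||r_c(t)-r^*|-|\rho(\sigma_k)|\big|$ in place of $|X(t)-X_k|$.*

**Proof.** By the rotation above we may take $k=0$. Write $\rho=\rho(q_p)$, and let $A$ be the Jacobian of $\bar F$ at $X_0$.

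*Step 1: the Jacobian.* Differentiate (6) before averaging. Differentiating the explicit factors $\cos\theta$ and $\sin\theta$ contributes the column $[-F_3,0,F_1,0]^T$, whose mean vanishes at an equilibrium. All other dependence on $X$ is through $\xi$. Hence $A=-\langle u\,d^T\rangle$, where, at $X_0$,

$$u=\frac{\partial F}{\partial\xi}=\begin{bmatrix}bC\\ h\\ bS\\ c\sin\eta\end{bmatrix},\qquad
d=-\nabla_X\xi=\begin{bmatrix}2q_x(RC-\rho)\\ 1\\ 2q_yRS\\ 2q_xR\rho S-4q_pR^2\sin2a\eta\end{bmatrix}.$$

In both vectors the first two entries are even in $\eta$ and the last two are odd. Since $\mu$ is symmetric, $A=-\operatorname{diag}(M_1,M_2)$. Expanding $(d_1,d_2)$ in the functions $(C,1)$, and $(d_3,d_4)$ in $(S,\sin2a\eta)$, gives

$$M_1=\begin{bmatrix}\frac b2(1+m_2)&bm_1\\ hm_1&h\end{bmatrix}\begin{bmatrix}2q_xR&0\\-2q_x\rho&1\end{bmatrix},$$

$$M_2=\begin{bmatrix}\frac b2(1-m_2)&\frac b2(m_1-m_3)\\ cn_1&cn_2\end{bmatrix}\begin{bmatrix}2q_yR&2q_xR\rho\\0&-4q_pR^2\end{bmatrix}.$$

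*Step 2: the four signs.* The determinants follow from these factorizations. In the traces we substitute $bq_xR\gamma_1\rho=bq_pR^2\gamma_2-m_1V_c$ from (11). This gives

$$\begin{aligned}
\det M_1&=bhq_xR\,\gamma_1,\\
\det M_2&=-4bcq_yR^3\,q_p\gamma_3,\\
\operatorname{tr}M_1&=h+bq_xR(1+m_2)-2bq_xm_1\rho=\frac{2m_1^2}{R\gamma_1}\big(V_c-V_c^l(q_p)\big),\\
\operatorname{tr}M_2&=bq_yR(1-m_2)+2cq_xRn_1\rho-4cq_pR^2n_2=\frac{2cm_1n_1}{b\gamma_1}\big(V_c^u(q_p)-V_c\big).
\end{aligned} \tag{16}$$

For a real $2\times2$ matrix $M$, the matrix $-M$ is Hurwitz exactly when $\operatorname{tr}M>0$ and $\det M>0$. So $A$ is Hurwitz if and only if (13) holds.

*Step 3: return to the stochastic system.* An equilibrium of a $C^1$ system with a Hurwitz Jacobian is locally exponentially stable [12, Chapter 4]. Thus there are $r_0,c_0,\gamma_0>0$ such that $|X(0)-X_0|<r_0$ implies $|\bar X(t)-X_0|\le C_0\mathrm e^{-\gamma_0t}$ for all $t\ge0$. Consequently

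$$|X(t)-X_0|\le C_0\mathrm e^{-\gamma_0t}+D_\varepsilon(N),\qquad 0\le t\le N. \tag{17}$$

By Lemma 1, almost surely the infimum in (14) is at least $N$ for all small $\varepsilon$. Since $N$ is arbitrary, (14) follows.

Lemma 1 also gives $D_\varepsilon(N)\to0$ in probability. Choose $\varepsilon_0>\varepsilon_1>\varepsilon_2>\cdots\to0$ with $P\{D_\varepsilon(N)>1/N\}\le1/N$ for $\varepsilon\le\varepsilon_N$. Put $T=N$ on $(\varepsilon_{N+1},\varepsilon_N]$ for $N\ge1$, and $T=1$ on $(\varepsilon_1,\varepsilon_0)$. Then (17) gives (15) for every $\delta>0$. The last assertion follows from $\big||r_c-r^*|-|\rho|\big|\le|X-X_0|$. ∎

Theorem 2 contains [8, Theorem 2]. The two alternatives there, $q_p\gamma_3<0$ and $q_p\gamma_3>0$, are (13) for even and odd $k$. The equilibria $\mathbf{eq}_1,\dots,\mathbf{eq}_4$ of [8] are the polar descriptions of $X_0,X_2,X_1,X_3$ when $\rho(\sigma_k)>0$, and $\mathbf{eq}_5,\dots,\mathbf{eq}_8$ describe the same points when $\rho(\sigma_k)<0$. The limiting distance $\tilde r_\iota$ is $|\rho(\sigma_k)|$, and closeness in polar coordinates implies closeness in ours. The further hypothesis $V_c\ne V_{io}$ of [8] means $\rho(\sigma_k)\ne0$, which we have not used.

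This comparison corrects misprints in the statement in [8]. The limits there are printed as $\varepsilon\to\infty$, although $\varepsilon\in(0,\varepsilon_0)$. The state is printed with entries $\theta$ and $e_\xi-q_rR^2$, although the equilibria it is compared with are computed in the variables $\hat\theta$ and $e_\xi+q_rR^2$. The two initial headings agree when $\eta(0)=0$.

We turn to the choice of parameters. The sign of $\gamma_3$ is noted in [8] for $a,g\in(0,3)$, and it can be determined for all $a,g>0$.

**Corollary 3.** *Let $q_p\ne0$. The condition $\sigma_k\gamma_3<0$ selects the two equilibria (12) aligned with the major axis of the level sets if $a<1$, and the two aligned with the minor axis if $a>1$. It fails for every $k$ if $a=1$.*

**Proof.** By (10), $n_2=2m_1^3n_1\cosh(ag^2/2)$ and $m_1-m_3=2m_1^3(1-m_2)\cosh(a^2g^2/2)$. Hence

$$\gamma_3=2m_1^3(1-m_2)\,n_1\Big(\cosh\frac{ag^2}2-\cosh\frac{a^2g^2}2\Big),$$

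which has the sign of $1-a$. The coefficient in (2) along the axis of $X_k$ is $q_r+2\sigma_k$, so this axis is the major one exactly when $\sigma_k<0$. ∎

### 3.3 Stability for Circular Level Sets

This subsection recovers [8, Theorem 4] and is not needed for Theorem 2. When $q_p=0$, the closed loop is invariant under all rotations about the source. We remove this symmetry by setting $w=w_1+jw_2=(r_c-r^*)\mathrm e^{-j\hat\theta}$. Then

$$\dot w=(V_c+b\xi)\mathrm e^{ja\eta}-jc\,\xi w\sin\eta,\qquad \dot e_\xi=h\xi,\qquad \xi=-e_\xi-q_r|w+R\mathrm e^{ja\eta}|^2. \tag{18}$$

We have $\xi=\bar\xi-2q_rR\big(w_1(C-m_1)+w_2S\big)$, where

$$\bar\xi=\langle\xi\rangle=-e_\xi-q_r\big(|w|^2+R^2+2Rm_1w_1\big).$$

Put $\beta_1=bq_rR\gamma_1$, $\beta_2=bq_rR(1-m_2)$ and $\beta_3=2cq_rRn_1$. These constants are positive, and $V_c^u(0)=\beta_1\beta_2/(m_1\beta_3)$. The average of (18) is

$$\begin{aligned}
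\dot w_1&=m_1(V_c+b\bar\xi)-\beta_1w_1-\beta_3w_2^2,\\
\dot e_\xi&=h\bar\xi,\\
\dot w_2&=(\beta_3w_1-\beta_2)w_2 .
\end{aligned} \tag{19}$$

**Theorem 4.** *Let $q_p=0$. For initial states close enough to the equilibrium specified below, the conclusions (14)–(15) hold with $[w_1,e_\xi,w_2]^T$ in place of $X$ and that equilibrium in place of $X_k$. In each case its $e_\xi$-component is determined by $\bar\xi=0$.*

*(i) If $V_c^l(0)<V_c<V_c^u(0)$, the equilibrium is $w_1=m_1V_c/\beta_1$, $w_2=0$.*

*(ii) If $V_c>V_c^u(0)$, it is either of the points $w_1=\beta_2/\beta_3$, $w_2=\pm\sqrt{m_1(V_c-V_c^u(0))/\beta_3}$.*

**Proof.** See Appendix A.

The polar variables of [8] satisfy $w=-\tilde r_c\,\mathrm e^{-j\tilde\theta}$, so these are the equilibria found there. Case (i) now includes $V_c=0$.

## 4 Conclusion

We have reproved the local convergence theorems of [8] for quadratic fields. For elliptical level sets, the stability calculation consists of the identity $A=-\langle u\,d^T\rangle$ and the four formulas (16). These also show that (13) is necessary and sufficient for the averaged Jacobian to be Hurwitz. The passage to the stochastic system rests on the two bounds (9). As in [8], the conclusions are local and concern time intervals that grow without bound as $\varepsilon\to0$.

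## Appendix A. Proof of Theorem 4

Substitution shows that the listed points are equilibria of (19). Lemma 1 applies to (18). By Step 3 in the proof of Theorem 2, it remains to show that the Jacobians of (19) at these points are Hurwitz.

### A.1 Under Small $V_c$

The Jacobian is $\operatorname{diag}(-M_1,\ \beta_3w_1-\beta_2)$, with $M_1$ evaluated at $q_p=0$. By (16), the first block is Hurwitz when $V_c>V_c^l(0)$. The last entry equals $m_1\beta_3(V_c-V_c^u(0))/\beta_1$, which is negative.

### A.2 Under Large $V_c$

Suppose that $\lambda$ is an eigenvalue with $\operatorname{Re}\lambda\ge0$ and eigenvector $[z_1,z_e,z_2]^T$. Let $\zeta=-z_e-2q_r\big((w_1+Rm_1)z_1+w_2z_2\big)$ be the corresponding variation of $\bar\xi$. Then

$$(\lambda+\beta_1)z_1+2\beta_3w_2z_2=bm_1\zeta,\qquad \lambda z_e=h\zeta,\qquad \lambda z_2=\beta_3w_2z_1 .$$

If $\lambda=0$, these equations give $z_1=\zeta=0$ and then $z_2=z_e=0$, which is impossible. So $\lambda\neq0$, and

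$$z_2=\frac{\beta_3w_2}{\lambda}\,z_1,\qquad \zeta=-2q_r\frac{(w_1+Rm_1)\lambda+\beta_3w_2^2}{\lambda+h}\,z_1,\qquad z_e=\frac{h\zeta}{\lambda}.$$

Thus $z_1\ne0$, and the first equation becomes

$$\beta_1+\lambda+\frac{2\beta_3^2w_2^2}{\lambda}+2bq_rm_1\frac{(w_1+Rm_1)\lambda+\beta_3w_2^2}{\lambda+h}=0 .$$

Each of $\lambda$, $1/\lambda$, $\lambda/(\lambda+h)$ and $1/(\lambda+h)$ has nonnegative real part. Their coefficients are positive because $w_1>0$. The left side therefore has real part at least $\beta_1>0$, a contradiction. ∎
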